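# Memory, Energy and Entropy Production in Mean-field Spherical Networks with Slowly Evolving Reciprocal Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose couplings change very slowly is often expected to behave as if they were frozen. We test this expectation for spherical networks with reciprocal Ornstein–Uhlenbeck couplings of correlation time $\tau_0$, by a rigorous analysis of the stationary mean-field equations in the glass phase. We treat pure $p$-spin interactions and a class of mixed interactions with full replica symmetry breaking. Steady states exist, and in each of them, correlations that survive for a time of order $\tau_0$ cost a finite energy per unit. In the mixed class, assuming that the autocorrelation is convex, the quasi-static limit fails. No hierarchy of time scales forms below $\tau_0$, and the energy and the entropy produced per correlation time stay a finite distance from their Gibbs values as $\tau_0\to\infty$. For pure interactions, with no convexity assumption, every steady state instead relaxes much faster than the couplings and approaches the threshold energy and effective temperature of Cugliandolo and Kurchan.

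---

Interactions in neural, ecological and cellular networks drift over time, and this drift keeps them out of equilibrium. Pham and Gupta [1] modeled it by Ornstein–Uhlenbeck couplings. Using dynamical mean field theory (DMFT), they computed the entropy production rate (EPR) when the couplings $i\to j$ and $j\to i$ are independent. They left open the thermodynamics of strongly correlated couplings, where glassy behavior is expected. In that case the slow limit is delicate, because the network's own relaxation time diverges together with that of its couplings.

Slowly varying bonds were introduced into spin-glass dynamics by Horner [2], and serve as a device for making aging stationary [3]. Work on frozen and weakly sheared glasses suggests two limits. Pure $p$-spin models should reach a threshold energy and display one effective temperature [4–7]. Models with full replica symmetry breaking should relax through a hierarchy of widely separated time scales and reproduce the equilibrium energy [8,9].

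These predictions, and recent ones for mixed models [10], rest on scaling ansätze and numerics. Rigorous results concern frozen couplings. They include the mean-field equations [11], the high-temperature regime [12,13], and the threshold energy as the temperature tends to zero [14].

In this Letter we analyze the slow limit at fixed positive temperature without a scaling ansatz. For evolving couplings we prove the first prediction and, among states with convex autocorrelation, rule out the second.

We use the standard spherical model of a nonlinear reciprocal network, rather than the firing-rate model of Ref. [1]:

$$
\dot x_i=-\kappa x_i-\partial_iH_t(\mathbf x)+\zeta_i,\qquad 
H_t=-\sum_{n=1}^d\sqrt{\frac{a_n}{(n+1)N^{n}}}\sum_{i_0,\dots,i_n}Z_{i_0\dots i_n}(t)\,x_{i_0}\cdots x_{i_n}. \tag{1}
$$

Here $\zeta_i$ is white noise of strength $2T$, and $\kappa$ enforces $|\mathbf x|^2=N$. The $Z$'s are independent stationary Ornstein–Uhlenbeck processes with covariance $q(t)=e^{-|t|/\tau_0}$. Put $f(c)=\sum_{n=1}^d a_nc^n$, with $a_n\ge0$ and $a_d>0$, and let $\xi(c)=\int_0^cf$.

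The stationary DMFT equations for the autocorrelation $C$ and the response $R$ are

$$
\begin{gathered}
\dot R=-\kappa R+\Sigma*R\quad(t>0),\qquad R(0)=1,\qquad C=R*\check R*(2T\delta_0+D),\\
D=qf(C),\qquad \Sigma=qf'(C)R,
\end{gathered}\tag{2}
$$

where $\check R(t)=R(-t)$ and $\delta_0$ is the Dirac mass. A *steady state* is a solution $(C,R,\kappa)$ in which $R\ge0$ is integrable and vanishes for $t<0$, and $C\ge0$ is continuous and positive definite with $C(0)=1$. All our theorems concern Eq. (2). We do not derive it from Eq. (1), and we neither prove nor assume that its solution is unique.

The EPR per unit is $\dot s=\kappa-\ddot C(0^+)/T$. This is the Harada–Sasa relation [15], and it is the formula of Ref. [1] with leak rate $\kappa$. Equation (2) gives (Sec. SI)

$$
\tau_0\,\dot s=\frac ET,\qquad E\equiv\int_0^\infty DR\,dt,\tag{3}
$$

where $-E$ is the energy per unit.

Let $\Gamma=(f')^{-1/2}$. We consider two classes of interactions, always at $0<T<T_d$.

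- **Pure:** $f(c)=c^d$ with $d=p-1\ge2$, and $T_d^2=(d-1)^{d-1}/d^d$.
- **Full replica symmetry breaking (FRSB):** $a_1>0$ and $\Gamma''<0$ on $[0,1]$, and $T_d^2=a_1$. An example is $f=c+a_3c^3$ with $0<a_3<1/6$.

In both classes the function

$$
W(c)=\frac T{1-c}+\frac{f(1)-f(c)}T \tag{4}
$$

has at most two critical points in $[0,1)$, all nondegenerate. The largest, $c_*>0$, is its unique global minimum. It satisfies the marginality condition $\chi_*\equiv(1-c_*)/T=\Gamma(c_*)$. Define

$$
E_*=\frac{\xi(1)-\xi(c_*)}T-\chi_*f(c_*)+\int_0^{c_*}\sqrt{f'(c)}\,dc.\tag{5}
$$

In the pure class, $-E_*$ is the threshold energy [5]. In the FRSB class it is the equilibrium energy: the Parisi distribution function equals $-T\Gamma'$ on $[0,c_*)$ and $1$ beyond [16]. A network that stayed in equilibrium with its instantaneous couplings would then have $\tau_0\dot s=E_*/T$. These interpretations are not used in the proofs.

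Below, $K$ and $b$ are positive constants that depend only on $f$ and $T$. Our first result says that remembering the past costs energy.

**Theorem 1.** *In both classes, steady states exist for every finite $\tau_0$. For $\tau_0\ge K$, every steady state satisfies $|\kappa-W(c_*)|\le K\tau_0^{-b}$ and, for all $t\ge0$,*

$$
\Big[(1-e^{-t/\tau_0})\,f(C(t))\Big]^2\le K\big(E_*-E+\tau_0^{-b}\big).\tag{6}
$$

Thus $E$ can approach $E_*$ only if the network forgets its state long before the couplings change appreciably. Our main result is that a convex steady state in the FRSB class cannot do so.

**Theorem 2.** *In the FRSB class, let $\tau_0\ge K$ and consider a steady state whose $C$ is convex on $[0,\infty)$. Then, for $0<x<1/2$,*

$$
C(x\tau_0)\ge c_*-K\tau_0^{-b}-K|\ln x|^{-b},\qquad\text{and}\qquad \tau_0\dot s\le\frac{E_*}T-\frac1K.\tag{7}
$$

Nothing relaxes below the plateau $c_*$ at times $t\ll\tau_0$, and the energy misses its equilibrium value by an amount that does not vanish as $\tau_0\to\infty$. The mechanism is thermodynamic. A hierarchy that reproduces the Parisi function needs a different effective temperature on each time scale. An EPR of order $1/\tau_0$ is too small to maintain those differences. Relaxation at a single effective temperature, in turn, is incompatible with the concavity of $\Gamma$.

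Convexity is a hypothesis: we have not proved that the states provided by Theorem 1 satisfy it. It holds for the autocorrelations of reversible Markov dynamics. At large $\tau_0$ it also holds for hierarchical profiles $\mathcal C(\ln t/\ln\tau_0)$ with $\mathcal C$ smooth and $\mathcal C'<0$.

Pure interactions realize the other possibility left by Eq. (6). Write $\chi(t)=\int_0^tR$.

**Theorem 3.** *In the pure class, every steady state with $\tau_0\ge K$ has $|\tau_0\dot s-E_*/T|\le K\tau_0^{-b}$. There is a time $t_\alpha$, with $\sqrt{\tau_0}/K\le t_\alpha\le K\tau_0^{1-b}$, such that as $\tau_0\to\infty$,*

$$
\begin{aligned}
C(t)&=c_*e^{-t/t_\alpha}+o(1)&&\text{uniformly in }t\ge\tau_0^{1/4},\\
\chi(t)&=\min\Big\{\frac{1-C(t)}T,\ \chi_*+\frac{c_*-C(t)}{T_{\rm eff}}\Big\}+o(1)&&\text{uniformly in }t\ge0,
\end{aligned}\tag{8}
$$

*where $T_{\rm eff}=Tc_*/[(d-1)(1-c_*)]>T$.*

The values in Theorem 3 are those predicted in Refs. [5,7]. The proofs draw on three earlier ideas. Entropy production bounds violations of the fluctuation–dissipation relation [17]. Our version of that bound keeps a collision term like the one in the H-theorem for wave kinetics [18]. The integral of $\sqrt{f'}$ in Eq. (5) is the algorithmic threshold of Refs. [19–21], and Eq. (6) is a stability estimate for it in time-dependent disorder.

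In this Letter we have shown that, within DMFT and for convex autocorrelations, arbitrarily slow annealed disorder can hold a network at an energy different from the equilibrium one. It remains open to remove the convexity hypothesis, to find the limiting profile on the scale $\tau_0$, and to treat partial reciprocity and firing-rate dynamics.

---

# Supplemental Material

We put $\epsilon=1/\tau_0$, $k=qf'(C)$ and $S(t)=\int_0^t\Sigma$. A hat denotes the Fourier transform $\int e^{i\omega t}(\cdot)\,dt$, and a tilde the Laplace transform. The constant $K$ may increase, and $b$ may decrease, from line to line. We write $X\lesssim Y$ for $X\le Y+K\epsilon^b$, and $X\simeq Y$ for $|X-Y|\le K\epsilon^b$. From Sec. SII on, $\epsilon$ is small.

## SI. Basic identities and existence of steady states

### A. Derivation of Eq. (3)

The response equation gives

$$
1/\tilde R(z)=z+\kappa-\tilde\Sigma(z),\qquad R=1-\kappa\chi+\Sigma*\chi.\tag{S1}
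$$

Hence $\int\Sigma<\kappa$, and $e^{-\kappa t}\le R\le1$ by the maximum principle. Since $1/\tilde R$ is positive and concave on $[0,\infty)$,

$$
-z\tilde R'(z)\le\tilde R(z).\tag{S2}
$$

Applying $\partial_t+\kappa-\Sigma*$ to the equation for $C$ gives, for $t\ne0$,

$$
\dot C(t)=-\kappa C(t)+2TR(-t)+\int_0^\infty[\Sigma(s)C(t-s)+R(s)D(t+s)]\,ds.\tag{S3}
$$

The functions $C$ and $\dot C$ are integrable. As $C$ is even, $\dot C(0^+)=-T$, so

$$
\kappa=T+\int_0^\infty(\Sigma C+DR)\,dt.\tag{S4}
$$

Cauchy–Schwarz in Fourier space gives $E^2\le D(0)C(0)=f(1)$. Since $\Sigma C\le dDR$, it follows that $\kappa\le K$.

Differentiating Eq. (S3) and using $\dot D=k\dot C-\epsilon D$ for $t>0$, we get $\ddot C(0^+)=\kappa T-\epsilon E$. This proves Eq. (3).

### B. Existence

We start with a remark. Suppose $0\le R\le1$ solves the response equation and $\kappa=\int\Sigma$. Since $\Sigma\le Kq$,

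$$1/\tilde R(z)=z+\int(1-e^{-zt})\Sigma\,dt\le z(1+K\tau_0^2).$$

As $\tilde R(z)\le\|R\|_2/\sqrt{2z}$, this forces $R\notin L^2$.

Let $\mathcal K$ be the set of positive-definite functions $C:\mathbb R\to[0,1]$ with $C(0)=1$ and Lipschitz constant at most $\Lambda$. It is convex and compact for locally uniform convergence.

Given $C\in\mathcal K$, the response equation has the solution $R=e^{-\kappa t}R_0$, where $R_0$ is the solution for $\kappa=0$. Comparison with the constant kernel $f'(1)$ gives $1\le R_0\le e^{2\sqrt{f'(1)}t}$. Let $\kappa_0$ be the abscissa of convergence of $\tilde R_0$.

For $\kappa>\kappa_0$ we have $R\le1$ and $\int R=1/(\kappa-\int\Sigma)$. The integral $\int\Sigma$ is analytic for $\kappa>\kappa_0-\epsilon$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa. Therefore $\kappa=\int\Sigma$ at $\kappa_0$, and there $R\notin L^2$.

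Put $C_{\rm new}=R*\check R*(2T\delta_0+D)$. As $\kappa$ increases from $\kappa_0$, $C_{\rm new}(0)$ decreases strictly and continuously from $\infty$ to $0$. Choose $\kappa$ so that it equals $1$. This $\kappa$ is at most some $\kappa_1$ independent of $C$ and $\Lambda$. The analogue of Eq. (S3) shows that $C_{\rm new}\in\mathcal K$ if $\Lambda=\kappa_1+f(1)\tau_0$.

To check continuity, let $C_j\to C$, with $\kappa_j\to\kappa$ along a subsequence. Then $R_j\to R$ locally uniformly and $\Sigma_j\to\Sigma$ in $L^1$. Fatou's lemma gives $2T\int R^2\le1$, so $\kappa>\int\Sigma$ by the remark. Hence $\int R_j\to\int R$, and $R_j\to R$ in $L^1$ and $L^2$. The images of the $C_j$ thus converge to the image of $C$. The Schauder–Tychonoff theorem now gives a steady state.

## SII. Entropy inequality

Let $\mu(d\omega)=\hat C\,d\omega/2\pi$, a probability measure with positive density. Define the odd functions

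$$A=R-\check R,\qquad V=TA+\dot C,$$

and write $\hat V=iv\hat C$, with $v$ real and odd. Equations (2) and (S1) give

$$
\hat A=|\hat R|^2\big(2i\omega+\widehat{kA}\big),\qquad \hat C=|\hat R|^2(2T+\hat D).
$$

It follows that $iv(2T+\hat D)$ is the Fourier transform of $kV+\dot qf(C)$. In particular $v$ is bounded. Pairing with $V$, we obtain

$$
\int v^2(2T+\hat D)\,d\mu-\int kV^2dt=-2\epsilon\int_0^\infty qf(C)(TR+\dot C)\,dt\le2\epsilon\,\xi(1).
$$

The left side is a sum of squares:

$$
2T\int v^2d\mu+\sum_n\frac{a_n}{n+1}\int\hat q\Big(\sum_{j=0}^n\omega_j\Big)\Big[\sum_{j=0}^nv(\omega_j)\Big]^2d\mu^{\otimes(n+1)}\le2\epsilon\,\xi(1).\tag{S5}
$$

Indeed, the diagonal terms sum to $\int v^2\hat D\,d\mu$. The others sum to $-\int kV^2dt$, because $\int e^{i\omega t}v\,d\mu=iV(t)$.

Since $|V|\le\int|v|\,d\mu$, for all $t>0$ and every fixed polynomial $\Phi$ we have

$$
|TR+\dot C|\le K\sqrt\epsilon,\qquad \int_0^tq\,\Phi'(C)R=\frac{\Phi(1)-\Phi(C(t))}T+O(t\sqrt\epsilon+\epsilon t^2).\tag{S6}
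$$

## SIII. The marginal plateau

### A. Existence of a plateau

Put $c(t)=\max\{0,1-T\chi(t)\}$. This function is nonincreasing, and differs from both $C$ and $1-T\chi$ by $O(t\sqrt\epsilon)$.

Let $\langle\cdot\rangle_z$ be the average over $t$ with density $ze^{-zt}$. Then $\tilde R=\langle\chi\rangle_z\ge1/(z+\kappa)$ and $\tilde\Sigma=\langle S\rangle_z$. Equations (S1) and (S6) give

$$
|W(\langle c\rangle_z)-\kappa|\le K(z+\mathrm{Var}_z\,c),\qquad\epsilon^{1/4}\le z\le1.\tag{S7}
$$

Let $\mathcal Z$ consist of $0$, $1$, and the zeros of $W-\kappa$ and of $W'$ in $[0,1)$. It has at most seven points. Since the critical points are nondegenerate, integrating $|W'|$ gives

$$\mathrm{dist}(c,\mathcal Z)^2\le K|W(c)-\kappa|.$$

Cut $[0,1]$ at the points of $\mathcal Z$ and at their midpoints, making at most twelve cells. Divide $[1,\epsilon^{-1/4}]$ into twelve intervals of equal logarithmic length. On one of them, $[t_-,t_+]$, the monotone function $c$ stays in one closed cell. There $\mathrm{dist}(c,\mathcal Z)=g\equiv\pm(c-c_0)$, for a fixed sign and a fixed $c_0\in\mathcal Z$.

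Let $w(t)=\max\{1,\min(t/t_-,t_+/t)\}^\nu$, and let $t^*$ maximize $gw$ on $[t_-,t_+]$. We claim that the maximum is at most $K$, for a suitable $\nu\in(0,1/8]$.

Suppose it exceeds $M^\nu$, with $M$ large. Then $[t^*/M,Mt^*]\subset[t_-,t_+]$, and for all $t>0$,

$$
|g(t)|\le g(t^*)\max(t/t^*,t^*/t)^\nu.
$$

By monotonicity, $g\ge g(t^*)$ on $[t^*/M,t^*]$ or on $[t^*,Mt^*]$. Let $1/z$ be the geometric midpoint of that interval. Taking $M$ large and then $\nu$ small makes $\langle(g/g(t^*)-1)^2\rangle_z\le\varrho^2$, for any prescribed $\varrho>0$. Equation (S7) then gives

$$(1-\varrho)^2g(t^*)^2\le K\big(z+\varrho^2g(t^*)^2\big).$$

For small $\varrho$ this yields $g(t^*)^2\le K/t^*$, which proves the claim.

Set $\ell=\sqrt{t_-t_+}$, $L=\epsilon^{-1/200}$ and $\chi_0=(1-c_0)/T$. Then $\epsilon^{-1/96}\le\ell\le\epsilon^{-1/4}/L$, and

$$
C\simeq c_0,\quad\chi\simeq\chi_0\quad\text{on }[\ell/L,\ell L],\qquad\kappa\simeq W(c_0).\tag{S8}
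$$

Let $\bar C(t)$ be the average of $C(t+s-s')$ over $s,s'\in[0,\ell]$, and define $\bar D$ in the same way. Then $\bar C\simeq c_0$ on $[-\ell L/2,\ell L/2]$. Positive definiteness gives $\bar C(t+s)\simeq\bar C(t)$, for all $t$ and all $|s|\le2\ell$.

By Eq. (S6), $\dot C\le K\sqrt\epsilon$ for $t>0$. So $\bar C(t+\ell)\lesssim C(t)\lesssim\bar C(t-\ell)$ for $t\ge2\ell$. Therefore

$$
C(t)\simeq\bar C(t)\lesssim c_0\qquad\text{uniformly in }t\ge\ell/L.\tag{S9}
$$

### B. Height of the plateau

Since $R\ge0$, Eq. (S1) implies $\kappa\le1/\chi(t)+S(t)$. If $c(\ell)<c_*$, apply this at the time when $c(t)=c_*$. It gives $W(c_0)\lesssim W(c_*)$, and hence $c_0\simeq c_*$. In all cases, then, $c_*\lesssim c_0$.

Now $TW'(c_0)=\chi_0^{-2}-f'(c_0)$, so $f'(c_0)\lesssim\chi_0^{-2}$. From Eqs. (S4), (S6) and (S8),

$$
\int_\ell^\infty(\Sigma C+DR)\,dt\simeq\frac{c_0}{\chi_0}-\chi_0f(c_0).\tag{S10}
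$$

Since $c_0f'(c_0)-f(c_0)\ge1/K$, the right side is at least $1/K$.

Put $F(z)=\int_\ell^\infty e^{-zt}R\,dt$ and $z_1=1/(\ell\sqrt L)$. We have just shown that $F(0)\ge1/K$, while $F(z_1)\simeq0$. Uniformly in $0\le z\le z_1$, Eq. (S1) gives

$$
\frac1{\chi_0}-\frac1{\chi_0+F(z)}\simeq\int_\ell^\infty e^{-zt}kR\,dt.\tag{S11}
$$

When $F\le1$, Eq. (S9) turns this into

$$F\Big[\frac1{\chi_0(\chi_0+F)}-f'(c_0)\Big]\le K\epsilon^b.$$

Choose $z$ with $F(z)=\epsilon^{b/2}$. Then $W'(c_0)\lesssim0$, so $c_0\simeq c_*$.

Equations (S8)–(S11) therefore hold with $c_*,\chi_*$ in place of $c_0,\chi_0$. In particular $\kappa\simeq W(c_*)$.

## SIV. Derivation of the memory–energy inequality, Eq. (6)

### A. Revealing the noise gradually

For two-time kernels, write $G\preceq G'$ if $G'-G$ is both pointwise nonnegative and positive semidefinite. Let

$$
q_u(t,s)=2\epsilon\int_{-\infty}^{\min(t,s,u)}e^{-\epsilon(t-r)-\epsilon(s-r)}dr.
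$$

Consider the map

$$G\mapsto R\,[2T\mathbf 1_{(-\infty,u]}+q_uf(G)]\,R^\top.$$

Here $R$ acts by convolution, the indicator acts by multiplication, and $q_uf(G)$ is taken pointwise. By the Schur product theorem, this map is increasing in $u$ and in $G\succeq0$. Its iterates from $C(t-s)$ decrease to a fixed point $C_u$. Put $D_u=q_uf(C_u)$.

Both $C_u$ and $D_u$ increase with $u$ and tend to zero as $u\to-\infty$. They are invariant under a common shift of $t,s,u$. By causality, they equal $C$ and $D$ when $\min(t,s)\le u$.

Take a centered Gaussian family $\eta_u(t)$ with covariance $D_u$ and independent increments in $u$. Let $\zeta_u$ be an independent white noise of strength $2T$, restricted to $(-\infty,u]$. Then $x_u=R*(\eta_u+\zeta_u)$ has covariance $C_u$.

In the Hilbert space of these variables, let $P_u$ project onto the span of those with index at most $u$. Then $P_ux_\infty=x_u$ and $P_u\eta_\infty=\eta_u$. Let $m(t)$ and $h(t)$ be the averages of $x_\infty$ and $\eta_\infty$ over $[t-\ell,t]$. Their covariances are $\bar C$ and $\bar D$. Each function $u\mapsto\langle P_um(t),m(s)\rangle$ is nondecreasing, and it is continuous by shift invariance.

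### B. Energy bound

Fix $t$ and put $a(u)=\|P_um(t)\|^2$. View $C_u$ as an operator on $L^2([t-\ell,t],ds/\ell)$, and let $\Pi$ project off the constants. Since $0\le\Pi C_u\Pi\le\Pi C\Pi$, Eq. (S8) gives $\|\Pi C_u\Pi\|_{\rm HS}\simeq0$. Also $\|\Pi C_u1\|^2\le\|\Pi C_u\Pi\|$.

Thus $C_u\simeq a(u)$ in mean square on this window. For some $0<\theta\simeq0$ and all $u$, it follows that

$$\|P_uh\|^2\le f(a(u)+\theta).$$

Let $w(a)=\sqrt{f'(a+\theta)}$, $B_t=\int w(a(u))\,dP_u$ and $I=\int_0^{c_*}\sqrt{f'}$. Then

$$\langle m,B_tm\rangle=\int_0^{\|m\|^2}w\,da\simeq I.$$

Because $1/w$ is decreasing, integration by parts gives

$$
\langle h,B_t^{-1}h\rangle\le\frac{f(\theta)}{w(0)}+\int_0^{\|m\|^2}w\,da\simeq I.
$$

Next, $\langle m,h\rangle=\int_0^\infty R\bar D$. The part $s\le2\ell$ of this integral is $\simeq\chi_*f(c_*)$. For $s\ge2\ell$, convexity of $f$ and Eq. (S9) give

$$\bar D(s)\ge(1-\epsilon\ell)D(s)-K\epsilon^bk(s).$$

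Moreover $\int kR\le\kappa$, and $\int_0^{2\ell}RD\simeq[\xi(1)-\xi(c_*)]/T$. Hence $I+E-E_*\lesssim\langle m,h\rangle$. Expanding $\|B_t^{-1/2}h-B_t^{1/2}m\|^2$, we obtain

$$
\|h(t)-B_tm(t)\|^2\le K(E_*-E+\epsilon^b).\tag{S12}
$$

### C. Comparison of two times

For two times $t,s$, put

$$c_u=\langle P_um(t),m(s)\rangle,\qquad r_u=\|P_um(t)\|\,\|P_um(s)\|\ge c_u.$$

The coefficients of $f'$ are nonnegative, so $w(a)w(a')\ge f'(\sqrt{aa'})$. Consequently

$$\langle B_tm(t),B_sm(s)\rangle\ge\int f'(r_u)\,dc_u.$$

On the other hand, $\langle h(t),h(s)\rangle\simeq qf(\bar C)$ by Eq. (S9), and $f(\bar C)=\int f'(c_u)\,dc_u$. Equation (S12) gives

$$
(1-q(t-s))f(\bar C(t-s))+\int[f'(r_u)-f'(c_u)]\,dc_u\le K(E_*-E+\epsilon^b)^{1/2}.\tag{S13}
$$

Both terms on the left are nonnegative. Equation (6) follows from Eq. (S9) for lags above $\ell$, and from $1-q\le\epsilon\ell$ for lags below $\ell$. This completes the proof of Theorem 1.

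## SV. Convex states in the FRSB class: proof of Theorem 2

Here $C$ is convex, so $C$ and $D$ are both convex and nonincreasing on $[0,\infty)$. Define the decay per logarithmic time,

$$\delta(t)=-t\dot C(t).$$

Then $\delta\le1$, $-t\dot D\le K$, the ratio $\delta(t)/t$ is nonincreasing, and $C(t/2)-C(t)\ge\delta(t)/2$.

### A. The total response is bounded

We have $a_1\tilde R(\epsilon)\le\int\Sigma\le\kappa$. With Eq. (S2), this gives $\int t\Sigma\,dt\le K/\epsilon$. Hence

$$1/|\hat R(\omega)|\le1/\chi(\infty)+K|\omega|/\epsilon.$$

The function $\hat D$ is the Lorentzian $\hat q$ convolved with a positive measure. So $\hat D(\omega)\ge\hat D(0)/3$ for $|\omega|\le\epsilon$, and

$$
\hat D(0)\ge a_1\int\hat q\,d\mu\ge\frac{\hat D(0)}K\int_0^1\frac{dy}{(1/\chi(\infty)+Ky)^2}.
$$

It follows that $\chi(\infty)\le K$.

### B. Each active time scale has one temperature

Let $\lambda(t)=(\epsilon t)^\beta$, with $\beta>0$ small and fixed below. Throughout, $\ell\le t\le\tau_0/K$, so that $\lambda$ is small.

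**Lemma 1.** *If $\delta(t)\ge\lambda=\lambda(t)$, there is a number $X_t$ such that $\chi+X_tC$ has oscillation at most $K(1+|X_t|)\lambda$ on $[\lambda t,t/\lambda]$.*

*Proof.* Put $s=\lambda^4t$, so that $\delta(s)\ge\lambda^5$. Put $e^2=\epsilon s\,\delta(s)^{-d(d+1)}$. Choose $\beta$ so small that $s\ge1$ and $e\le\lambda^6$.

On $(0,s/2)$ we have $\ddot D\ge qf''(C)\dot C^2\ge\delta(s)^d/(Ks^2)$, and $\ddot D\ge0$ elsewhere. Also $|\hat R|\ge1/(2\kappa+|\omega|)$. Thus, for $|\omega|\le4d/s$,

$$
K\hat C(\omega)\ge\hat D(\omega)=\frac2{\omega^2}\int_0^\infty(1-\cos\omega r)\ddot D(r)\,dr\ge\frac{\delta(s)^ds}K.
$$

Use the variable $y=\omega s$, and put $v_s(y)=sv(y/s)$. The rescaled measure $\mu_s$ has density at least $\delta(s)^d/K$ on $[-4d,4d]$. Let $\mathsf p$ be the Cauchy density of width $\epsilon s$. The term $n=d$ of Eq. (S5) gives

$$
\int \mathsf p(y_0+\dots+y_d)\Big[\sum_jv_s(y_j)\Big]^2d\mu_s^{\otimes(d+1)}\le K\epsilon s.\tag{S14}
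$$

So $v_s$ is almost additive. We now show that it is almost linear.

Let $\Omega$ have law $\mathsf p$ conditioned on $[-1,1]$. By Jensen's inequality, the function

$$
U(y_1,\dots,y_d)=\mathbb E\,v_s(\Omega-y_1-\dots-y_d)+\sum_{j\ge1}v_s(y_j)
$$

has Lebesgue $L^2$ norm at most $Ke$ on the box $|y_1|\le d+1$, $|y_j|\le2$ for $j\ge2$.

Let $\rho$ be a smooth even probability density supported in $[-1,1]$, and let $g=\rho*v_s$. Convolve $U$ with $\rho^{\otimes d}$ and apply $\partial_1(\partial_1-\partial_2)$. Only $g''(y_1)$ survives, so $|g''|\le Ke$ on $[-d,d]$. Since $g$ is odd, $g(y)=\gamma y+O(e)$ there, for some $\gamma$.

Now fix $|y_0|\le1$. Draw $y_2,\dots,y_d$ independently from $\rho$, and put $y_1=\Omega-y_0-y_2-\dots-y_d$. The mean of $\sum_{j\ge1}v_s(y_j)$ is $-\gamma y_0+O(e)$. The joint density of $(y_1,\dots,y_d)$ is at most $K\mathsf p(\sum_jy_j)$. Jensen's inequality and Eq. (S14) give

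$$\int_{-1}^1|v_s(y)-\gamma y|^2\,d\mu_s\le Ke^2.$$

Set $X_t=(1+\gamma)/T$. The transform of $T(A+X_t\dot C)$ is $i(v-\gamma\omega)\hat C$. Fix a Schwartz probability density whose transform is supported in $[-1,1]$, and let $\psi$ be its dilation by $s$. Then

$$|\psi*(A+X_t\dot C)|\le Ke/s.$$

Extend $\chi$ evenly, so that $\dot\chi=A$. It follows that $\psi*(\chi+X_tC)$ oscillates by at most $K\lambda$ on $[0,2t/\lambda]$.

Finally, let $r\in[\lambda t,t/\lambda]$. Since $\chi$ is monotone and bounded,

$$
(\psi*\chi)(r-s/\lambda)-K\lambda\le\chi(r)\le(\psi*\chi)(r+s/\lambda)+K\lambda.
$$

Since $\delta\le1$, also $(\psi*C)(r\pm s/\lambda)=C(r)+O(\lambda)$. The lemma follows. ∎

### C. A one-temperature relaxation step must be small

Call $t$ *active* if $\delta(t)\ge\lambda(t)^{1/10}$.

**Lemma 2.** *If every time in $[t_1,t_2]$ is active, then $C(t_1)-C(t_2)\le K[\delta(t_1)+\delta(t_2)]^b$.*

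*Proof.* Write $c_i,\chi_i,\delta_i$ for the values at $t_i$, and put

$$f_i=f(c_i),\qquad\Delta=c_1-c_2,\qquad\sigma=\delta_1+\delta_2,\qquad M=\sigma^{-1/4}.$$

We may assume that $\sigma$ is small and that $M\Delta^d$ exceeds a large constant, since otherwise the conclusion holds. Note that $\lambda(t_2)\le\sigma^{10}$.

*One temperature on the whole interval.* For active $t$, Lemma 1 on $[t/2,t]$ gives $|X_t|\le K\lambda^{-0.1}$. If $t'\in[t,2t]$ is also active, it gives $|X_t-X_{t'}|\le K\lambda^{0.8}$. These errors form a geometric series. With $X=X_{t_1}$, for every $t\in[t_1,t_2]$,

$$
\operatorname*{osc}_{[\lambda t,\,t/\lambda]}(\chi+XC)\le K\lambda(t)^{0.8}.\tag{S15}
$$

Integrating by parts on dyadic intervals, we obtain for each fixed polynomial $\Phi$

$$
\int_{t_1}^{t_2}q\,\Phi'(C)R\,dt=X[\Phi(c_1)-\Phi(c_2)]+O(\sigma).\tag{S16}
$$

In particular $|X|\le K/\Delta$.

*Relation between the endpoints.* For $t\ge\ell$, let $\vartheta=\chi(Mt)-\chi(t/M)$. Then

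$$
\begin{aligned}
\kappa-S(t)&=1/\chi(t)+O(\vartheta),\\
\frac{C(t)}{\chi(t)}-\chi(t)D(t)&=\int_t^\infty(\Sigma C+DR)+O\Big(\vartheta+\frac1M+\frac1t\Big).
\end{aligned}\tag{S17}
$$

For the first line, evaluate the second identity in Eq. (S1) at a point of $[t,2t]$ where $R\le\vartheta/t$.

For the second line, split the integral in Eq. (S3) at $t/M$ and $Mt$. In the first part, replace the arguments of $C$ and $D$ by $t$. In the last part, replace them by $s$. Each replacement costs $O(1/M)$, and the middle part is $O(\vartheta)$.

On $[t_i,M^2t_i]$, $C$ varies by at most $\delta_iM^2\le M^{-2}$. By Eq. (S15), $\chi$ varies there by $O(1/(M^2\Delta))$. Apply Eq. (S17) at $t=Mt_i$, and Eq. (S16) with $\Phi=c$, $f$ and $cf$. Up to errors $O(1/(M\Delta))$,

$$
\begin{gathered}
\chi_2-\chi_1=X\Delta,\qquad\frac1{\chi_1}-\frac1{\chi_2}=X(f_1-f_2),\\
\frac{c_1}{\chi_1}-\frac{c_2}{\chi_2}-\chi_1f_1+\chi_2f_2=X(c_1f_1-c_2f_2).
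\end{gathered}
$$

Subtract $f_1$ times the first relation and $c_2$ times the second from the third. This eliminates $X$:

$$
\Delta=\chi_1\chi_2(f_1-f_2)+O\big(1/(M\Delta)\big).\tag{S18}
$$

*Lower bound on $X$.* On $[t_1/M,Mt_2]$, $\chi$ varies by at most $|X|+K\sigma$. By Eq. (S17), the function $c/\chi_1-\chi_1f(c)$ is then constant on $[c_2,c_1]$ up to $O(|X|+1/M)$.

Its second difference with step $\Delta/2$ has magnitude at least $\Delta^d/K$. Since $M\Delta^d$ is large, $|X|\ge1/M$. Equation (S16) gives $X\Delta\ge-K\sigma$, so $X\ge1/M$. Equation (S15) now implies

$$\chi(t_i)-\chi(t_i/2)\ge\delta_i^2.$$

*Stability at the endpoints.* Differentiating Eq. (S1) in $z$ gives $tR=R*R+R*R*(t\Sigma)$. Let $\mathcal I(s)=\int_0^stR\,dt$. Since $k$ is nonincreasing,

$$\mathcal I(s+2t_i)\ge\chi_i^2\,k(s)\,\mathcal I(s).$$

Iterate this $j=\lceil\delta_i^{-1/2}\rceil$ times, starting at $s=t_i$. Throughout, $k\ge f'(c_i)-K\delta_i^{1/2}$. The initial value of $\mathcal I$ is at least $t_i\delta_i^2/2$, and the final value is at most $Kjt_i$. Taking $j$th roots gives $\chi_i^2f'(c_i)\le1+K\delta_i^{1/4}$. Thus

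$$\chi_i\le\Gamma(c_i)+K/M.$$

*Concavity.* Let $\Gamma_{\rm lin}$ be the chord of $\Gamma$ over $[c_2,c_1]$. Then

$$\Gamma(c_1)\Gamma(c_2)\int_{c_2}^{c_1}\Gamma_{\rm lin}^{-2}\,dc=\Delta,\qquad\Gamma\ge\Gamma_{\rm lin}+\frac{(c-c_2)(c_1-c)}K.$$

Since $f'=\Gamma^{-2}$, we get

$$\chi_1\chi_2(f_1-f_2)\le\Delta-\Delta^3/K+K/M.$$

Comparison with Eq. (S18) gives $\Delta^4\le K/M$. ∎

### D. Summation over time scales

For the first bound in Eq. (7), we may assume that $x$ is small and $x\tau_0\ge\ell$. Since $\int\delta\,dt/t\le1$, there is a time $t_*\in[x\tau_0,\sqrt x\,\tau_0]$ with $\delta(t_*)\le2/|\ln x|$.

Put $s_0=\ell$. By Eq. (S8), $\delta(s_0)\simeq0$. Let $s_{j+1}$ be the first time $t\ge2s_j$ with $\delta(t)\le\lambda(t)^{1/10}$, or $t_*$ if that comes first. Stop at $t_*$.

On $[s_j,2s_j]$, $C$ drops by at most $\delta(s_j)$, and $\delta(2s_j)\le2\delta(s_j)$. If $s_{j+1}>2s_j$, every time in $[2s_j,s_{j+1}]$ is active. Lemma 2 gives

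$$C(s_j)-C(s_{j+1})\le K[\delta(s_j)+\delta(s_{j+1})]^b.$$

For the intermediate indices, $\delta(s_j)\le(\epsilon s_j)^{\beta/10}$, and these bounds sum geometrically. Hence

$$C(\ell)-C(t_*)\le K\epsilon^b+K|\ln x|^{-b},$$

which proves the first bound in Eq. (7).

Now fix $x$ so that $C(x\tau_0)\ge c_*/2$ for all small $\epsilon$. Equation (6) at $t=x\tau_0$ gives $E_*-E\ge1/K$. With Eq. (3), this proves Theorem 2.

## SVI. Pure interactions: proof of Theorem 3

No convexity is assumed in this section. For $f=c^d$, Eq. (S4) reads $\kappa=T+(d+1)E$. Using $d\chi_*^2c_*^{d-1}=1$, one checks that $W(c_*)=T+(d+1)E_*$. Thus $E\simeq E_*$, which proves the EPR formula. Both terms in Eq. (S13) are therefore $\simeq0$.

### A. Exponential relaxation

Put $y(t)=m(t)/\|m(t)\|$ and $\phi(t)=\langle y(t),y(0)\rangle$. Define $r_u,c_u$ as before, with $y$ in place of $m$.

By Cauchy–Schwarz, $r_u-c_u$ is nondecreasing in $u$. Also $f'(r)-f'(c)\ge(r-c)^{d-1}$. So Eq. (S13) gives, for some $\theta=\epsilon^b$ and all $t,s,u$,

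$$
(r_u-c_u)(c_\infty-c_u)\le\theta^5.\tag{S19}
$$

Decreasing $b$, we also have $\|y(t)-y(s)\|\le K/\ell\le\theta^5$ for $|t-s|\le1$.

Let $n(t)=\|P_0y(t)\|^2$, and let $\mathbf e(t)$ be the direction of $P_0y(t)$. By shift invariance, $n$ is continuous and nonincreasing, from $n(0)=1$ to $0$. Let $J=\lceil\log_2\tau_0\rceil$, so that $J\theta\simeq0$. Choose times $0=t_0<\dots<t_J$ with $n(t_j)=1-j\theta$.

We prove by induction on $j$ that

$$
\|\mathbf e(t)-\mathbf e(s)\|\le\theta/4\quad\text{if }t_j\le s\le t\le s+2^j\text{ and }n(t)\ge\theta.\tag{S20}
$$

The case $j=0$ follows from the bound on $\|y(t)-y(s)\|$.

For $j+1$, put $u=s-t_j\ge0$. Shift time by $u$ and use case $j$ twice. This shows that the directions of $P_uy(t)$ and $P_uy(s)$ differ by at most $\theta/2$. Since $\|(P_u-P_0)y(s)\|^2\ge\theta$,

$$
c_\infty-c_0\ge\langle P_uy(t),(P_u-P_0)y(s)\rangle\ge\theta^{3/2}/2.
$$

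Here $c_0$ denotes $c_u$ at $u=0$. Equation (S19) and $r_0\ge\theta$ then give

$$\|\mathbf e(t)-\mathbf e(s)\|^2=2(r_0-c_0)/r_0\le4\theta^{5/2}\le\theta^2/16,$$

which closes the induction.

Let $0\le t\le\tau_0$ and $s\ge0$. The vector $y(t_J-s)$ is within $\sqrt{J\theta}$ of the range of $P_0$. Moreover

$$P_0y(t_J+t)\simeq\sqrt{n(t_J+t)}\;y(t_J)$$

in norm. This follows from Eq. (S20), or holds trivially if $n(t_J+t)<\theta$. Taking inner products gives $\phi(t+s)\simeq\sqrt{n(t_J+t)}\,\phi(s)$. Comparison with $s=0$ gives

$$\phi(t+s)\simeq\phi(t)\phi(s).$$

For $t>\tau_0$ this also holds, since both sides are $\simeq0$ by Eq. (S13).

Let $t_\alpha$ be the first time at which $\phi=1/e$. The last relation gives $\phi(xt_\alpha)\to e^{-x}$ for rational $x$. It also gives $\phi(t+s)\lesssim\phi(t)$, so the convergence is uniform in $x\ge0$.

With Eq. (S9), this proves the first line of Eq. (8), for all $t\ge\ell$. Equations (S8) and (S13) give $\ell L/2\le t_\alpha\le K\tau_0^{1-b}$.

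### B. Effective temperature

Let $\pi_\epsilon$ be the image of the measure $\mathbf 1_{t>\ell}R\,dt/\chi_*$ under $x=t/t_\alpha$, and let $F_\epsilon$ be its Laplace transform. Uniformly in $t\ge\ell$, we have $\chi_*^2k=e^{-(d-1)x}+o(1)$. For bounded $z\ge0$, Eq. (S11) becomes

$$
\frac{F_\epsilon(z)}{1+F_\epsilon(z)}=\int e^{-zx}\chi_*^2k\,d\pi_\epsilon+o(1).\tag{S21}
$$

At $z=0$, this shows that $\int\chi_*^2k\,d\pi_\epsilon\le1+o(1)$. So the measures $\pi_\epsilon$ are locally bounded. Equation (S2) and Markov's inequality give $\tilde R(z)\le2\chi(2/z)$, so $F_\epsilon(z)$ is bounded for each $z>0$.

Along a subsequence, $\pi_\epsilon$ converges vaguely, and $F_\epsilon$ converges on $(0,\infty)$ to the Laplace transform $F_0$ of the limit. Equation (S21) gives

$$\frac{F_0(z)}{1+F_0(z)}=F_0(z+d-1).$$

Equation (S10) gives $\int\chi_*^2k\,(C/c_*)\,d\pi_\epsilon\to(d-1)/(d+1)$. Large $x$ contributes negligibly, because $C$ is small there. Hence $F_0(d)=(d-1)/(d+1)$.

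The function $G=1/F_0$ satisfies $G(z+d-1)=G(z)+1$, so $G'$ and $G''$ are periodic. Laplace transforms are log-convex, so $GG''\le G'^2$. Since $G\to\infty$, this forces $G''\le0$. By periodicity, $G'$ is constant.

Therefore $F_0(z)=(d-1)/(z+1)$. Every subsequential limit of $\pi_\epsilon$ is $(d-1)e^{-x}dx$.

No mass escapes to infinity. Otherwise, along a subsequence, there would be $z_\epsilon\to0$ with $F_\epsilon(z_\epsilon)$ equal to a fixed number $F_1>d-1$. Equation (S21) would give $F_1/(1+F_1)=F_0(d-1)=(d-1)/d$, a contradiction. Thus

$$\chi(t)=\chi_*\big[1+(d-1)(1-e^{-t/t_\alpha})\big]+o(1)\qquad\text{uniformly in }t\ge\ell.$$

This is the second branch in Eq. (8). Equation (S6) gives the first branch for $t\le\ell$. The inequality $W(c_*)<W(0)$ is equivalent to $c_*>(d-1)/d$, that is, to $T_{\rm eff}>T$.

Finally, $|1-C-T\chi|$ is bounded below at $t_\alpha$. Equation (S6) then forces $t_\alpha\ge\sqrt{\tau_0}/K$. This completes the proof of Theorem 3. ∎
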